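# Internal habits with finite memory and the limits of optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bambi and Gozzi [4] prove that, for risk aversion $\sigma>1$, the AK model with multiplicative internal habits has a unique optimal plan, which is positive and converges to the balanced growth path. They state that the same holds for $\sigma<1$. We show that for $\sigma<1$ these conclusions depend on memory being infinite. Let $\gamma\in(0,1)$ be the weight of habits, and cut off the habit kernel $\rho e^{-\rho s}$ at any finite lag. Under the usual growth condition on the discount rate we prove the following. i) An optimal plan with positive consumption exists from every initial state if and only if $\sigma>\gamma$. ii) If $\sigma<\gamma$ and zero consumption is allowed, some initial state has infinitely many optimal plans, and the value function is not differentiable there. iii) For fixed $\sigma$ and $\gamma\to1$, the memory needed to make balanced growth at rate $g\ge0$ optimal at all discount rates is asymptotic to
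$$\frac{1}{(1-\gamma)(\rho+g)}\Big(1+\frac{\sigma\ln\sigma}{1-\sigma}\Big),$$
although a memory of order $\ln\frac1{1-\gamma}$ already makes it a strict local optimum.

**JEL Classification:** C61, D91, E21, O40

**Keywords:** Endogenous Growth; Habit Formation; Finite Memory; Multiple Optimal Controls.

## 1 Introduction

In the growth model of Carroll et al. [5, 6], utility depends on the ratio $c/h^\gamma$, where the habit $h$ is an exponentially weighted average of all past consumption. This utility is not jointly concave, so it was unclear whether the path found from the first order conditions is optimal, and whether other optimal paths exist. Bambi and Gozzi [4] settled both questions for $\sigma>1$. They add that their analysis adapts to $\sigma<1$ (see their introduction and footnote 12). They trace the result to three properties: linear state equations, monotone utility and a differentiable value function.

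Related work has also looked for conditions under which the lack of concavity is harmless. In discrete time, Alonso-Carrera et al. [2] give conditions for interior solutions, and Hiraguchi [9] proves existence, the Euler equation and convergence. Aleandri et al. [1] obtain a smooth value function and a unique optimal feedback in a stochastic version with $\sigma>1$.

We ask whether the conclusions of [4] survive when consumption older than $\tau$ is forgotten. This is the habit of Augeraud-Véron et al. [3], who solve the model explicitly for subtractive utility. Naryshkin and Davison [11] observe numerically, in a finite horizon model, that finite memory can cause abrupt changes in consumption. The truncation keeps the state equations linear and the utility monotone. It removes only the fraction $e^{-\rho\tau}$ of the kernel.

For $\sigma<1$ it nevertheless changes the answers, because an agent who abstains for a time $\tau$ now erases her habit. Roughly, a small amount $x$ consumed shortly before the habit would vanish yields $x^{1-\sigma}$ and costs $x^{1-\gamma}$ in later utility. We show that $\sigma=\gamma$ is the exact boundary for the existence of positive optimal plans, however long the memory. Below this boundary, uniqueness and differentiability fail too. We then find, with the sharp constant as $\gamma\to1$, how much memory the optimality of balanced growth requires. Over a wide range of memories, the candidate of Carroll et al. is a strict local optimum to which no optimal path converges. The danger that [4] illustrates with a textbook example therefore occurs in the habit model itself.

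Multiple optimal paths are familiar under non-concave technologies (Skiba [12], Dechert and Nishimura [7]), and optimal consumption cycles under addiction (Dockner and Feichtinger [8]). Here the technology is linear and the preferences are those of [5, 6]. We are not aware of earlier versions of the two thresholds or of the multiplicity result.

Section 2 sets up the problem, Section 3 states the results and Section 4 concludes. Appendix A contains the proofs on positivity and multiplicity, Appendix B the proof on the critical memory, and Appendix C a numerical example.

## 2 The Optimal Control Problem

Problem $(\mathbf P_\tau)$ is to maximize
$$J(\varphi;c)=\int_0^\infty e^{-\theta t}\,\frac{y(t)^{1-\sigma}}{1-\sigma}\,dt,\qquad y:=\frac{c}{h^\gamma},$$
subject to
$$\dot k=Bk-c,\qquad k(0)=k_0,\qquad k\ge0,\qquad h(t)=\rho\int_{t-\tau}^te^{-\rho(t-s)}c(s)\,ds .$$
The initial state consists of $k_0>0$ and a nonnegative history $\varphi\in L^1(-\tau,0)$, and we set $c=\varphi$ on $[-\tau,0)$. We write
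$$p=1-\sigma,\qquad \varepsilon=1-\gamma,\qquad \eta=p\varepsilon,$$
and work in the parameter set
$$\Theta=\{\sigma,\gamma\in(0,1),\quad B,\rho,\tau\in(0,\infty),\quad \theta>\eta B\}.$$

A *plan* is a measurable function $c\ge0$ with $\int_0^\infty e^{-Bt}c\,dt\le k_0$. It is *positive* if $c>0$ a.e., as required in [4]. By Lebesgue's differentiation theorem, $c=0$ a.e. on $\{h=0\}$, and there we put $y=0$. The value function $V(k_0,\varphi)$ is the supremum of $J$ over all plans.

Set
$$g=\frac{B-\theta}{1-\eta},\qquad r=B-g=\theta-\eta g>0 .$$
The *balanced growth path* (BGP) of [5, 6] is $c(t)=rk_0e^{gt}$, $t\ge-\tau$. We call it optimal if it is optimal given $k_0$ and its own history. For a given $g\ge0$, every effective discount rate $r>0$ occurs in $\Theta$.

Two observations explain why we take both $\sigma<1$ and $\tau<\infty$.

* If $\sigma>1$, a problem with finite value has at most one optimal plan, for any $\tau$. By the Cauchy–Schwarz inequality, the geometric mean of two different optimal plans would be at least as good and strictly cheaper. This is concavity in $\ln c$, a device that, as far as we know, goes back to Hiraguchi [9].
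* If $\tau=\infty$, put $m=h^\varepsilon$. Then $y=m+\dot m/(\rho\varepsilon)$, and the budget constraint reads $(1+B/\rho)\int_0^\infty e^{-Bt}m^{1/\varepsilon}dt\le k_0+h(0)/\rho$. The problem is strictly concave in $m$, so again there is at most one optimal plan.

## 3 Optimality with Finite Memory

Our argument has three steps.

(I) We estimate the cost of a small habit by rearranging consumption in time (Appendices A.2 and A.3).

(II) We deduce that, for $\sigma<\gamma$, an agent whose habit is about to expire either abstains or consumes a definite amount. We then build a history that leaves her indifferent among infinitely many such choices (Appendix A.4).

(III) We compare the gain from restarting at zero habit with the loss from abstaining, and show that no other deviation improves on this comparison at leading order (Appendix B).

The parameters belong to $\Theta$ throughout.

**Proposition 1.** *At every initial state, $V$ is finite and an optimal plan exists. The supremum of $J$ over positive plans also equals $V$.*

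**Theorem 1.**

*(i) If $\sigma>\gamma$, every optimal plan, from every initial state, is positive.*

*(ii) If $\sigma\le\gamma$, there is $M<\infty$ such that, whenever $\varphi\ge Mk_0$, every optimal plan vanishes on $[0,\tau]$. At such states the problem restricted to positive plans has no solution.*

**Theorem 2.** *Let $\sigma<\gamma$ and $k_0>0$.*

*(i) There is a bounded history with $h(0)>0$ from which infinitely many plans are optimal. At this history, $V(k_0,\cdot)$ is not Gâteaux differentiable.*

*(ii) For every $n$ there is a history, bounded and bounded away from zero, from which at least $n$ plans are optimal.*

Both theorems hold for every finite $\tau$. For the BGP, the length of memory matters. Define
$$L=(\rho+g)\tau,\qquad \Lambda(\sigma)=1+\frac{\sigma\ln\sigma}{1-\sigma}\in(0,1).$$

**Theorem 3.** *Fix $\sigma\in(0,1)$ and $\xi\in(0,\Lambda(\sigma))$. There are $\gamma_0<1$ and $r_0>0$, depending only on $\sigma$ and $\xi$, such that the following hold whenever $\gamma\ge\gamma_0$ and $\rho+g>0$.*

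*(i) If $(1-\gamma)L\ge\Lambda(\sigma)+\xi$, the BGP is the unique optimal plan from its initial state.*

*(ii) If $(1-\gamma)L\le\Lambda(\sigma)-\xi$ and $r\le r_0(1-\gamma)(\rho+g)$, the BGP is not optimal.*

*(iii) If $L\ge2\ln\frac1{1-\gamma}$, the BGP is strictly better than every other plan from its initial state whose habit never falls below half of the BGP habit.*

We say that a plan *converges to the BGP* if $k(t)>0$ for all $t$ and $c(t+\cdot)/k(t)\to re^{g\,\cdot}$ in $L^1_{loc}[-\tau,\infty)$ as $t\to\infty$.

**Corollary 1.** *If the BGP is not optimal, then no optimal plan, from any initial state, converges to it.*

For $\gamma$ near one and small $r$, parts (ii) and (iii) of Theorem 3 apply together on the range
$$2\ln\frac1{1-\gamma}\le L\le\frac{\Lambda(\sigma)-\xi}{1-\gamma}.$$
There, no comparison with nearby plans can reveal that the BGP is not optimal. At the upper end of the range, the part of the kernel that has been removed is exponentially small in $1/(1-\gamma)$.

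## 4 Concluding Remarks

Our results do not contradict [4], where memory is infinite. They limit its extension. When $\sigma<\gamma$, no finite memory preserves positivity, uniqueness or differentiability at all initial states. For any fixed $\sigma<1$, the memory needed for the BGP to be optimal at all discount rates grows like $1/(1-\gamma)$.

Three questions remain open. We do not know whether the optimal plan is unique at every state when $\gamma\le\sigma<1$. We have not shown that the plans in Theorem 2 can be chosen positive. Finally, Theorem 3 is sharp as $\gamma\to1$, but it does not give the exact critical memory for a fixed $\gamma$.

## Appendix A: Positivity and Multiplicity

### A.1 First properties of the problem

Replace $c(t)$ by $e^{-Bt}c(t)$ for $t\ge-\tau$, and drop positive constant factors. The problem becomes
$$\max\int_0^\infty e^{-\omega t}y^p\,dt,\qquad \int_0^\infty c\le k_0,\qquad h(t)=\int K(t-s)c(s)\,ds,$$
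with $\omega=\theta-\eta B>0$ and $K(s)=e^{-(\rho+B)s}\mathbf 1_{[0,\tau]}(s)$. On $[0,\tau]$ we have $0<K_0\le K\le1$, where $K_0=K(\tau)$. Since $K$ is nonincreasing on $[0,\infty)$, moving past consumption further into the past never raises the current habit.

Multiplying $(k_0,\varphi,c)$ by $\lambda$ multiplies the payoff by $\lambda^\eta$, so we take $k_0=1$. Let $J_I$ be the payoff earned on an interval $I$, and let $v=V(1,0)$.

Suppose an amount $x$ is consumed on $I=[t_0,t_0+\ell]$, with $\ell\le\tau$. Then $h(t)\ge K_0\int_{t_0}^tc$ on $I$. Integration and Hölder's inequality give
$$\int_Iy\le\frac{x^\varepsilon}{\varepsilon K_0^\gamma},\qquad \int_Iy^p\le C_0\,\ell^\sigma x^\eta,\qquad C_0:=(\varepsilon K_0^{\gamma})^{-p}.\tag{1}$$
Hence $0<v<\infty$. Deleting the consumption before a date $T$ can only raise $y$ after $T$, so
$$J_{[T,\infty)}\le e^{-\omega T}v\,\Big(\int_T^\infty c\Big)^\eta .\tag{2}$$

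**Lemma 1.** *Let $\varphi_n\to\varphi$ in $L^1$, and let $c_n$ be plans with $V(1,\varphi_n)-J(\varphi_n;c_n)\to0$. There is an optimal plan $c$ at $(1,\varphi)$ such that, along a subsequence, $J_{[0,T]}(\varphi_n;c_n)\to J_{[0,T]}(\varphi;c)$ for all $T$. If $c_n$ converges in $L^1_{loc}$, then $c$ is its limit.*

*Proof.* Pass to a subsequence along which $c_n\,dt$ converges vaguely to a measure $\nu$ on $[0,\infty)$. Let $c$ be the density of its absolutely continuous part. Then $c$ is a plan; call its habit $h$. The habits $h_n$ are uniformly bounded. They converge to a limit $h^*(t)\ge h(t)$ whenever neither $t$ nor $t-\tau$ is an atom of $\nu$.

By (1), we may assume that $y_n^p\rightharpoonup f$ and $c_n^p\rightharpoonup z$ weakly in $L^{1/p}_{loc}$. Then $f\,(h^*)^{\gamma p}=z$. Jensen's inequality gives $|I|^{-1}\int_Iz\le(\nu(I)/|I|)^p$ for compact intervals $I$, so $z\le c^p$ a.e. Thus $f\le y^p$ a.e. on $\{h^*>0\}$.

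If $h_n(t)\to0$, then (1) shows that $f=0$ a.e. on $[(t-\tau)^+,t]$. Hence $f=0$ a.e. on $\{h^*=0\}$. Using (2) for the tails, we obtain
$$\limsup_n J_I(\varphi_n;c_n)\le J_I(\varphi;c)\qquad\text{for } I=[0,T]\text{ and }I=[T,\infty).$$
Fatou's lemma, applied to each fixed plan, gives $\liminf V(1,\varphi_n)\ge V(1,\varphi)$. So $c$ is optimal and both parts of the payoff converge. ∎

*Proof of Proposition 1.* Finiteness follows from (2), and existence from Lemma 1 with $\varphi_n=\varphi$. For the last claim, apply Fatou's lemma to the plans $(1-z)c+ze^{-t}$ as $z\downarrow0$. ∎

*Proof of Corollary 1.* The tails of an optimal plan, divided by current capital, are optimal for their own histories. If they converge to the BGP, Lemma 1 shows that the BGP is optimal. ∎

### A.2 The cost of a small habit

Given a plan and $\delta\in(0,\tau]$, put
$$X=\int_0^\delta c,\qquad x(s)=\int_{(\delta+s-\tau)^+}^\delta c\quad(0\le s\le\tau).$$
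Thus $x(s)$ is the part of $X$ still remembered at time $\delta+s$. It is continuous and nonincreasing, with $x(0)=X$ and $x(\tau)=0$.

**Lemma 2.** *There are $\zeta,A>0$, depending only on the parameters, with the following property. If $s$ is the unique solution of $x(s)^\varepsilon=\zeta s$, then*
$$J_{[\delta,\infty)}\le e^{-\omega\delta}v-A(X+s).$$

*Proof.* Let $W=e^{\omega\delta}J_{[\delta,\infty)}$. By (2), $W\le v-v\eta X$. It remains to prove $W\le v-A's$ for a constant $A'>0$. We may assume $s>0$. Write $x=x(s)$, and define $\zeta$ by $C_0\zeta^p=\frac12\omega e^{-\omega\tau}v$.

Suppose first that $\int_\delta^{\delta+s}c\le x$. Then (1) and (2) give
$$W\le C_0\zeta^ps+e^{-\omega s}v\le v-\tfrac12\omega e^{-\omega\tau}v\,s.$$

Otherwise, $\int_\delta^{t_1}c=x$ for some $t_1<\delta+s$. Fix $\alpha\in(0,K_0)$ with $1-\alpha\ge\big(\frac{1+\alpha}{1+K_0}\big)^\gamma$. For $\ell\in(0,s]$, consider the path
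$$\hat c=\begin{cases}0&\text{before }\delta-\ell,\\ \alpha x/\ell&\text{on }[\delta-\ell,\delta),\\ (1-\alpha)c&\text{on }[\delta,t_1),\\ c&\text{on }[t_1,\infty).\end{cases}$$
Its total consumption is at most 1. We compare it with $c$ on each interval.

* On $[\delta-\ell,\delta)$ we have $\hat h\le\alpha x$, so $\hat y\ge(\alpha x)^\varepsilon/\ell$.
* On $[\delta,t_1)$, let $z(t)=\int_\delta^tK(t-u)c(u)\,du\le x$. Then $h\ge K_0x+z$ and $\hat h\le\alpha x+z$. Hence $\hat h/h\le(1+\alpha)/(1+K_0)$, and $\hat y\ge y$.
* On $[t_1,\infty)$, past consumption has only been deleted or moved earlier, so $\hat y\ge y$.

Viewing $\hat c$ as a plan that starts at $\delta-\ell$ with zero history, we get $v\ge e^{-\omega\ell}\big(\ell^\sigma(\alpha x)^\eta+W\big)$. With $\ell=\lambda s$, this gives
$$W\le v+\big(v\omega e^{\omega\tau}\lambda-\alpha^\eta\zeta^p\lambda^\sigma\big)s .$$
The bracket is negative for a small fixed $\lambda>0$. ∎

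If $\varphi$ vanishes on $[\delta-\tau,0)$, then abstaining until $\delta$ and continuing optimally yields $e^{-\omega\delta}v$. For such a history, every optimal plan therefore satisfies
$$J_{[0,\delta]}\ge A(X+s).\tag{3}$$

**Lemma 3.** *Let $\varphi\ge\mu>0$ on $[-\tau,\delta-\tau)$, and let $0<a\le\gamma$ with $ap<\sigma$. For every plan and every $t_0\in[0,\delta]$,*
$$J_{[t_0,\delta]}\le C\mu^{-ap}\Big(\int_{t_0}^\delta c\Big)^{p(\varepsilon+a)},$$
*where $C$ depends only on $a$ and the parameters.*

*Proof.* Put $Z(t)=\int_{t_0}^tc$. On $[t_0,\delta]$ we have $h\ge K_0(\mu(\delta-t)+Z)$. Hence
$$y\le K_0^{-\gamma}(\mu(\delta-t))^{-a}\,Z'Z^{a-\gamma}.$$
Raise this to the power $p$ and apply Hölder's inequality with exponents $1/\sigma$ and $1/p$. The function $(\delta-t)^{-ap/\sigma}$ is integrable. ∎

### A.3 Proof of Theorem 1

*Part (ii).* Let $\varphi\ge M$ and $\delta=\tau$, and consider an optimal plan. The choice $a=\sigma\varepsilon/p$ is allowed in Lemma 3 because $\sigma\le\gamma$, and it gives $p(\varepsilon+a)=\varepsilon$. Hence $J_{[0,\tau]}\le CM^{-\sigma\varepsilon}$, and (3) forces $s\le\tau/2$ for large $M$.

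Lemma 3 also gives
$$J_{[s,\tau]}\le CM^{-\sigma\varepsilon}x(s)^\varepsilon=CM^{-\sigma\varepsilon}\zeta s.$$
On $[0,s]$ we have $h\ge K_0M\tau/2$, so
$$J_{[0,s]}\le CM^{-\gamma p}s^\sigma X^p\le CM^{-\gamma p}(X+s).$$
For large $M$, these bounds contradict (3) unless $X=0$. The last assertion follows from Proposition 1.

*Part (i).* Here $p<\varepsilon$. Let $c$ be optimal. We first show that $h(T)>0$ for all $T>0$.

Suppose $h(T)=0$, so that $c=0$ on $[T-\tau,T]$. Put $W=e^{\omega T}J_{[T,\infty)}$. Then $W>0$. Otherwise, scaling $c$ by $1-z$ and consuming $z$ after $T$ would lose $O(z)$ and gain a multiple of $z^\eta$. Moreover, $x:=\int_T^{T+\ell}c>0$ for every $\ell>0$, since otherwise advancing the tail by $\ell$ would raise the payoff.

Fix $d>0$ with $2d\le\min\{T,\tau\}$, and let $\ell\le d$. Define $\hat c$ to equal $c$ before $T-2d$, $x/d$ on $[T-2d,T-d)$, zero on $[T-d,T)$, and $c(t+\ell)$ for $t\ge T$. Total consumption is unchanged.

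Since habits are bounded, the new consumption before $T$ earns at least a fixed multiple of $x^p$. For $t\ge T$, the amount $x$ is at least as old under $\hat c$ at time $t$ as it was under $c$ at time $t+\ell$. So $\hat y(t)\ge y(t+\ell)$. By (1) and Young's inequality, the payoff after $T$ changes by at least
$$e^{-\omega T}\big(\omega W\ell-C_0e^{\omega d}\ell^\sigma x^{p\varepsilon}\big)\ge-Cx^\varepsilon .$$
As $\ell\to0$ we have $x\to0$, and the gain dominates. This contradicts optimality.

Thus $h$ is continuous and positive on $(0,\infty)$. Suppose $c=0$ on a set $E\subset[t_0,t_1]\subset(0,\infty)$ of positive measure. Consider the plan $(1-z|E|)c+z\mathbf 1_E$. It gains a multiple of $z^p$ on $E$. It can raise the habit only on $[t_0,t_1+\tau]$, and there by a factor $1+O(z)$. So it loses $O(z)$ outside $E$, a contradiction for small $z$. ∎

### A.4 Proof of Theorem 2

**Lemma 4.** *Let $\sigma<\gamma$. There is an increasing function $\Gamma>0$ on $(0,\infty)$, with $\Gamma(0^+)=0$, that has the following property. Let $\delta\le\tau/2$, and let $\varphi$ be at least $\mu$ on $[-\tau,\delta-\tau)$ and zero afterwards. Then every optimal plan has $J_{[0,\delta]}=0$ or $J_{[0,\delta]}\ge\Gamma(\mu)$.*

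*Proof.* If $s\le\tau/2$, then $x(s)=X$ and $s=X^\varepsilon/\zeta$. Otherwise $s\ge\tau X^\varepsilon/2$, since $X\le1$. In both cases (3) gives $X^\varepsilon\le CJ_{[0,\delta]}$.

As $\sigma<\gamma$, we can choose $a$ with $\sigma\varepsilon/p<a<\min\{\gamma,\sigma/p\}$. Then $p(\varepsilon+a)=\varepsilon(1+\chi)$ with $\chi>0$. Lemma 3 yields $J_{[0,\delta]}\le C\mu^{-ap}J_{[0,\delta]}^{1+\chi}$. Take $\Gamma(\mu)=(\mu^{ap}/C)^{1/\chi}$. ∎

*Step 1: a family of histories.* We construct dates $0=\delta_0<\delta_1<\dots<\tau/2$, levels $1=a_0>a_1>\dots$, and radii $d_1,d_2,\ldots>0$. Write
$$J_j=J_{[0,\delta_j]},\qquad u_j=\tfrac12\Gamma(a_j),\qquad Q_n=\prod_{j=1}^n[a_j,1],\qquad \varphi_\mu=\sum_j\mu_j\mathbf 1_{[\delta_{j-1}-\tau,\;\delta_j-\tau)}.$$
We require the following of every optimal plan from every history within $L^1$ distance $d_n$ of $\varphi_\mu$, for every $\mu\in Q_n$:

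* (a) $J_n\ne u_n$;
* (b) if $\mu_n=a_n$, then $J_n>u_n$;
* (c) if $\mu_n=1$ and $J_{n-1}\le u_{n-1}$, then $J_n<u_n$.

At stage $n$, choose $\delta_n\in(\delta_{n-1},\tau/2)$ with
$$C_0(\delta_n-\delta_{n-1})^\sigma<u_{n-1},\qquad \delta_n-\delta_{n-1}\le2^{-n}d_j\quad(1\le j<n).$$
Next, consider the plan that abstains until $\delta_{n-1}$ and then follows an optimal plan of the state $(1,0)$. Its payoff at $\varphi_\mu$ depends only on $\mu_n$, and it tends to $e^{-\omega\delta_{n-1}}v$ as $\mu_n\downarrow0$. Choose $a_n\in(0,a_{n-1}/2]$ so that this payoff exceeds $e^{-\omega\delta_n}v$ when $\mu_n=a_n$.

We first check (a)–(c) at the histories $\varphi_\mu$ themselves. Lemma 4 gives $J_n=0$ or $J_n\ge2u_n$, which proves (a). If $\mu_n=a_n$, then (2) and the choice of $a_n$ exclude $J_n=0$, which proves (b). Under the hypotheses of (c), (1) gives $J_n<2u_{n-1}$. Lemma 4 with lower bound $a_{n-1}$ then gives $J_n=0$.

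The negations of (a), (b) and (c) are closed conditions on $(\mu,J_{n-1},J_n)$. Since $Q_n$ is compact, Lemma 1 provides a radius $d_n>0$ as required.

For $\mu\in Q_\infty$, the history $\varphi_\mu$ lies within $d_j/2$ of $\varphi_{(\mu_1,\dots,\mu_j)}$ for every $j$. So (a)–(c) hold at $\varphi_\mu$ for all indices. For a given $n$ and all small constants $z\ge0$, they also hold at $\varphi_\mu+z$ for the indices $j\le n$.

*Step 2: many optimal plans.* The *label* of an optimal plan is the least $j\ge1$ with $J_j>u_j$, or $\infty$ if there is none. Fix $n$ and a small $z\ge0$, and set $\mu_j=1$ for $j>n$. For $j\le n$, let $S_j$ be the set of $\mu\in Q_n$ such that some optimal plan at $\varphi_\mu+z$ has label $j$. Define $S_{n+1}$ in the same way for labels greater than $n$.

These sets cover $Q_n$, and they are closed by Lemma 1 and (a). By (c), $S_j$ misses the face $\{\mu_j=1\}$. By (b), every $S_i$ with $i>j$ misses the face $\{\mu_j=a_j\}$.

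We now use a covering argument of Knaster–Kuratowski–Mazurkiewicz type. Put $\chi_j=(\lambda-\operatorname{dist}(\cdot,S_j))^+$, with $\lambda>0$ so small that $\chi_j$ vanishes on the faces missed by $S_j$. The functions
$$F_j=\chi_j-\max_{j<i\le n+1}\chi_i,\qquad j=1,\dots,n,$$
are continuous, nonnegative on $\{\mu_j=a_j\}$ and nonpositive on $\{\mu_j=1\}$. The Poincaré–Miranda theorem [10] states that $n$ such functions on an $n$-dimensional box have a common zero. At that zero all the $\chi_j$ are equal. One of them equals $\lambda$, so the point belongs to every $S_j$. Taking $z>0$ proves part (ii).

For part (i), take $z=0$. Let $\mu\in Q_\infty$ be a coordinatewise limit point of the points just found, as $n\to\infty$. The corresponding histories converge in $L^1$. By Lemma 1 and (a), there is an optimal plan at $\varphi_\mu$ with each finite label.

*Step 3: non-differentiability.* Let $H=K*\mathbf 1_{[-\tau,\delta_1-\tau)}$. For $t\ge0$ it is positive exactly on $[0,\delta_1)$, and $\mu_1H\le h$. For a fixed plan,
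$$\frac{\partial J}{\partial\mu_1}=-\gamma p\int_0^{\delta_1}e^{-\omega t}y^p\,\frac Hh\,dt .$$
If $V$ were differentiable in $\mu_1$, this number would be the same for all optimal plans. It is strictly negative for a plan with label 1. For label $j\ge2$, its absolute value is at most $\gamma pJ_1/\mu_1\le\gamma p\,u_{j-1}/\mu_1$, which tends to zero. This is a contradiction. ∎

## Appendix B: The Critical Memory

### B.1 Normalization and the constant $\Lambda(\sigma)$

Divide consumption by its BGP level and measure time in units of $1/(\rho+g)$. We keep the letter $r$ for the rescaled discount rate. Put $q=e^{-L}$, $b=1-q$ and $c_L(t)=c(t-L)$. After rescaling $h$, we have $c=h=1$ for $t<0$ and
$$h(t)=\frac1b\int_0^Le^{-s}c(t-s)\,ds,\qquad c=b(h'+h)+qc_L.\tag{4}$$
Write $\langle f\rangle=\int_0^\infty e^{-rt}f\,dt$ and $U(y)=(y^p-1)/p$. The problem is to maximize $\langle U(y)\rangle$ subject to $\langle c-1\rangle\le0$. The BGP is $c\equiv1$, with payoff zero.

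For comparison, when $L=\infty$ the function $M=(h^\varepsilon-1)/\varepsilon\le h-1$ satisfies $U(y)\le y-1=\varepsilon M+M'$. Then $\langle U(y)\rangle\le(\varepsilon+r)\langle h-1\rangle\le0$, and the BGP is optimal.

For $m\in[0,1]$, let $Y(m)\in[1,\sigma^{-1/p}]$ solve $m=(Y^\sigma-\sigma Y)/p$. The right side decreases from 1 to 0 on this interval. Put $\pi_0=Y^{-\sigma}$, and extend it by $\pi_0(m)=1$ for $m\ge1$. Then $1/e\le\sigma^{\sigma/p}\le\pi_0\le1$.

The line $y\mapsto\pi_0(m)(y-m)$ is tangent to $U$ at $Y(m)$. Hence, for $m\in[0,1]$,
$$U(y)\le\pi_0(m)(y-m),\qquad\text{with equality at }y=Y(m).\tag{5}$$
Changing variables from $m$ to $Y$ gives
$$p\int_0^1\pi_0\,dm=\sigma\int_1^{\sigma^{-1/p}}(Y^{-\sigma}-Y^{-1})\,dY=\Lambda(\sigma).\tag{6}$$

Below, $\Lambda=\Lambda(\sigma)$. The letters $C$ and $\kappa$ denote positive constants that depend only on $\sigma$ and $\xi$, and $\varepsilon$ is small in terms of $\sigma$ and $\xi$.

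### B.2 Proof of Theorem 3(ii)

We use periodic paths whose period $P$ consists of an abstinence of length $L$ followed by an active phase. In the active phase, with time counted from its start, let $c=n+n'$ for an increasing function $n$ with $n(0)=0$. By (4), $h\le n/b$, so
$$y\ge b^\gamma(n+n')/n^\gamma.\tag{7}$$

Let $R=\overline{y^p}/\overline c^{\,\eta}$, where bars denote means over a period. Discounted and ordinary means differ by a factor of at most $e^{rP}$. The plan $c/(r\langle c\rangle)$ is feasible. Its history is irrelevant, so by homogeneity it has
$$r\langle y^p\rangle\ge e^{-2rP}R.\tag{8}$$
The BGP has $r\langle y^p\rangle=1$. Since $r\le r_0\varepsilon$ in the present units, it suffices to achieve $R\ge1+\kappa$ with $P\le C/\varepsilon$.

By (6), we can choose $m_1<1$ with $p\int_0^{m_1}\pi_0\ge\Lambda-\xi/2$. Let $m'=Y(m)-m$ with $m(0)=0$, and let $s_0<\infty$ be the time at which $m$ reaches $m_1$. By the equality in (5),
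$$\int_0^{s_0}\big((m+m')^p-1\big)\,ds=p\int_0^{m_1}\pi_0\,dm\ge\Lambda-\xi/2 .$$
Take $n(t)=m(\varepsilon t)^{1/\varepsilon}$ on an active phase of length $s_0/\varepsilon$. Then (7) reads $y(t)\ge b^\gamma(m+m')(\varepsilon t)$. Consumption per period is at most $s_0/\varepsilon+1$. As $\varepsilon L\le\Lambda-\xi$,
$$R\ge b^{\gamma p}\,(1+\varepsilon/s_0)^{-\eta}\,\frac{s_0+\Lambda-\xi/2}{s_0+\Lambda-\xi}.$$
This is at least $1+\kappa$ when $L\ge L_0(\sigma,\xi)$ and $\varepsilon$ is small.

For $L<L_0$, take $n(t)=(t/L)^{1/\varepsilon}$ on an active phase of length $L$. Then $y\ge b^\gamma/(\varepsilon L)$ in that phase, and $\overline c\le(L+1)/(2L)$. Since $b\ge L/(1+L)$,
$$R\ge\tfrac12\big(\varepsilon(1+L)\big)^{-p},\tag{9}$$
which exceeds 2 for small $\varepsilon$. ∎

### B.3 Proof of Theorem 3(i) and (iii)

In both cases $q\le\varepsilon^2$. Scaling up a nonzero plan strictly improves it, so we may assume $\langle c-1\rangle=0$. Then $\langle c_L-1\rangle=\langle h-1\rangle=0$ as well.

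Let $\psi(x)=(\sqrt x-1)^2$. It is convex, and it satisfies $\psi(x)\le1+x$ and $x\le2+2\psi(x)$. We shall prove
$$\langle U(y)\rangle+\kappa\varepsilon\langle\psi(h)\rangle\le0.\tag{10}$$
This suffices, because $h\equiv1$ implies $c\equiv1$ by (4). Replacing $c$ by $(1-z)c+z$ and using Fatou's lemma, we may assume that $c$ is bounded away from zero.

*Step 1: a storage function.* We use the dissipativity method of Willems [13]. Set
$$h_*=e^{-10},\qquad d=1-h_*^\varepsilon\in[9\varepsilon,10\varepsilon],\qquad \pi(h)=\pi_0(h^\varepsilon+d),\qquad S(h)=\int_h^1\pi(x)x^{-\gamma}dx .$$
For $h\ge h_*$ we have $\pi=1$ and $-S=(h^\varepsilon-1)/\varepsilon$. For $h<h_*$ we have $-S\le-9$. These facts and (6) give
$$-S(h)\le2(\sqrt h-1)=h-1-\psi(h),\qquad S(h)\le S(0)\le\frac{\Lambda}{p\varepsilon}+10.\tag{11}$$
Define
$$f=U(y)+b\,\frac{d}{dt}S(h)-(\varepsilon-q)(h-1)-q(c_L-1).$$
We claim that, for every $T>0$,
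$$\int_0^Tf\le-\kappa\varepsilon\int_0^T\psi(h)+b\,\psi(h(T)).\tag{12}$$
Together with (11), this gives
$$\int_0^T\big[U(y)+\kappa\varepsilon\psi(h)-(\varepsilon-q)(h-1)-q(c_L-1)\big]\le b\,(h(T)-1).$$
Multiplying by $re^{-rT}$ and integrating in $T$ yields (10). It remains to prove (12).

*Step 2: two auxiliary bounds.* Fix $T$. Divide $[0,T]$ into *blocks* $[j,j+1]\cap[0,T]$, $j=0,1,\ldots$, and set
$$E=\psi(h)+\psi(c)\mathbf 1_{\{h\le2\}},\qquad D=\int_0^TE,\qquad N=\int_0^T\psi(c).$$
Note that $\int_0^T\psi(c_L)\le N$. Jensen's inequality gives $\psi(h(t))\le b^{-1}\int_0^te^{-(t-s)}\psi(c(s))\,ds$. Therefore
$$\sum_{\text{blocks}}\ \max_{\text{block}}\psi(h)\le CN.\tag{13}$$

Integrating the second identity in (4) over $\{h>2\}$ gives
$$\int_0^Tc\,\mathbf 1_{\{h>2\}}\le(h(T)-2)^++\int_0^T(h+2q)\mathbf 1_{\{h>2\}}+2qN .$$
Since $1+h\le C\psi(h)$ for $h>2$, and $q$ is small, it follows that
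$$N\le C\big(D+\psi(h(T))\big).\tag{14}$$

*Step 3: a pointwise bound.* Let $m=h^\varepsilon$, and let $F=qc_L/h$, which measures the rate of forgetting. We show that
$$f\le-\kappa\varepsilon E+Cq\big(\psi(c_L)+\psi(h)\big)+F\,\mathbf 1_{\{h<h_*\}}.\tag{15}$$
By (4), $b\frac d{dt}S(h)=\pi\,(-y+bm+mF)$.

If $h\ge h_*$, then $\pi=1$, and rearranging gives
$$f=-[y-1-U(y)]-b\,[\varepsilon(h-1)-(m-1)]+q\big[(c_L-1)(h^{-\gamma}-1)+h^{-\gamma}-1+\gamma(h-1)\big].$$
The first bracket is at least $\kappa\psi(y)$. Indeed, both functions have a nondegenerate double zero at 1, are positive elsewhere and grow linearly. The second bracket is at least $\varepsilon\psi(h)$, by (11). The third is at most $C(\psi(c_L)+\psi(h))$, because
$$|c_L-1|\le\psi(c_L)+2\sqrt{\psi(c_L)},\qquad|h^{-\gamma}-1|\le C\min\{1,\sqrt{\psi(h)}\},$$
and $h^{-\gamma}-1+\gamma(h-1)\le C\psi(h)$. For $h\le2$, the relation $c=yh^\gamma$ gives $\psi(c)\le C(\psi(y)+\psi(h))$. This proves (15) for $h\ge h_*$.

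If $h<h_*$, then $f\le U(y)-\pi(y-m)+F+\varepsilon$. By (5) at the point $m+d$,
$$U(y)-\pi(y-m)\le-\pi d\le-3\varepsilon.$$
Since $\pi\ge1/e$, the left side is also at most $C-y/3$. Averaging these two bounds, with a small multiple of $\varepsilon$ as the weight on the second, gives the bound $-2\varepsilon-\kappa\varepsilon y$. As $E\le2+y$ here, (15) follows.

For the plans in part (iii), the last term of (15) vanishes. Integrating (15) and using (14) and $q\le\varepsilon^2$ gives (12). **This proves (iii).**

From now on $\varepsilon L\ge\Lambda+\xi$. The notation $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in such $L$, in $T$ and in the plan.

*Step 4: fast forgetting requires a long near-abstinence.* Call a block $[t_0,t_1]$ *bad* if $\int_{t_0}^{t_1}F>\varepsilon^2$. Put $w(t)=e^tc(t)$ and $W(t)=\int_{t-L}^tw$, so that
$$c/h=bw/W,\qquad F(t)=b\,w(t-L)/W(t).$$
For a bad block, let
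$$\alpha=\int_{t_0-L}^{t_1-L}w,\qquad Z=\int_{t_1-L}^{t_0}w.$$
On the block we have $W\ge Z$, so $\alpha/Z>\varepsilon^2$. On $[t_1-L,t_0]$ we have $W(t)\ge\alpha+\int_{t_1-L}^tw$. Hence
$$\int_{t_1-L}^{t_0}\frac ch\le\ln(1+Z/\alpha)\le\lambda:=\ln(1+\varepsilon^{-2})=O(\ln L).\tag{16}$$
Associate with the block the interval $I=[(t_1-L)^+,t_1]$. Since $c/h=1$ at negative times, (16) shows that $L-\lambda\le|I|\le L$.

Let $H_I=\max_Ih$. By (16), the integral of $y=mc/h$ over the part of $I$ before $t_0$ is at most $\lambda H_I^\varepsilon$. On the block itself, $h(t)\ge e^{-1}\int_{t_0}^tc$, so the integral of $y$ is at most $eH_I^\varepsilon/\varepsilon$. Fix $\nu\in(\max\{\sigma,p\},1)$. Hölder's inequality and $1/\varepsilon\le CL$ give
$$\int_Iy^p\le\big(L^\sigma\lambda^p+(e/\varepsilon)^p\big)H_I^\eta\le CL^\nu H_I^\eta .$$
It follows that
$$\int_Iy^p+\max_I\,(-S(h))^+\le o(L)+C\varepsilon^2\psi(H_I).\tag{17}$$
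Indeed, if $H_I\le L^4$, the left side is at most $CL^{\nu+4\varepsilon}+4L^{4\varepsilon}\ln L=o(L)$. If $H_I>L^4$, it is at most $CLH_I^\varepsilon\le CL^{-2}H_I\le C\varepsilon^2\psi(H_I)$, where we used $\gamma\ge3/4$.

*Step 5: summation.* Let $\Omega$ be the union of these intervals. Choose a minimal subfamily with the same union, so that no point lies in more than two of its members. It has at most $3|\Omega|/L$ members, and each block meets at most four of them. By (13), $\sum_I\psi(H_I)\le CN$ over this subfamily.

The set $\Omega$ has at most $|\Omega|/(L-\lambda)$ components. Across each component, $S(h)$ increases by at most $S(0)$ plus the initial value of $(-S(h))^+$. Summing (17) therefore gives
$$\int_\Omega f\le\Big(-\frac1p+\frac{S(0)}{L-\lambda}+o(1)\Big)|\Omega|-(\varepsilon-q)\int_\Omega h+C\varepsilon^2N .$$
By (11), the coefficient of $|\Omega|$ is at most
$$-\frac1p\Big(1-\frac{\Lambda}{\Lambda+\xi}\Big)+o(1)\le-\kappa .$$

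Next, $E\le2+h+c\mathbf 1_{\{h\le2\}}$. On any interval of length at most one, $\int c\mathbf 1_{\{h\le2\}}\le2e$. To see this, apply the first formula in (4) at the last time in the interval at which $h\le2$. Since the components of $\Omega$ are longer than one, $\int_\Omega E\le C|\Omega|+\int_\Omega h$. Consequently,
$$\int_\Omega f\le-\kappa\varepsilon\int_\Omega E+C\varepsilon^2N.\tag{18}$$

Every bad block lies in $\Omega$. By (13), at most $CN$ blocks contain a time with $h<h_*$. Hence
$$\int_{[0,T]\setminus\Omega}F\,\mathbf 1_{\{h<h_*\}}\le C\varepsilon^2N .$$
Integrate (15) over $[0,T]\setminus\Omega$, add (18) and use (14). We obtain
$$\int_0^Tf\le-\kappa\varepsilon D+C\varepsilon^2\big(D+\psi(h(T))\big).$$
For small $\varepsilon$ this implies (12), and (i) is proved. ∎

## Appendix C: An Example

The bound (9) holds for all $L>0$ and $\varepsilon\in(0,1)$. Combining it with (8) and returning to the original time unit, we find that, when $\rho+g>0$, the BGP is not optimal if
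$$\big((1-\gamma)(1+L)\big)^{1-\sigma}<\tfrac12e^{-4r\tau}.$$
Thus, for any fixed $\sigma<1$, $\tau$, $\rho$, $g\ge0$ and $r$, balanced growth is not optimal once $\gamma$ is close to one.

For a numerical case, take
$$\sigma=\tfrac12,\qquad\gamma=0.95,\qquad\rho=0.2,\qquad B=\theta=0.02,\qquad\tau=15 .$$
Then $g=0$, and the truncation keeps 95% of the kernel. In the units of Appendix B, $L=3$ and $r=0.1$.

Use the second path of Appendix B.2, with $n(t)=(t/3)^{20}$. It consumes $8/7$ in each period of length 6. So
$$r\langle c\rangle\le\frac{0.1\cdot 8/7}{1-e^{-0.6}}<0.26,$$
and the path is feasible without rescaling. The active phases carry the share $1/(1+e^{0.3})$ of discounted time. By (7),
$$r\langle y^p\rangle\ge\frac{(1-e^{-3})^{0.475}\,(20/3)^{1/2}}{1+e^{0.3}}>1.07 .$$
This cycle earns a payoff at least 7% higher than that of the BGP. By Corollary 1, no optimal plan of this economy converges to balanced growth.
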